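# Exact Besov smoothness of X-ray images of random wavelet series

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The Besov smoothness of the X-ray images of a random wavelet series is determined. The wavelets are sufficiently regular. The coefficients are sign-symmetric, exchangeable within each scale and wavelet type, and of at most exponential growth in the scale. No moments or decay laws are assumed. Fix $s\in\mathbb R$, $0<p<\infty$ and $0<q\le\infty$. Almost surely, for all directions other than the coordinate axes at once, the image belongs to $B^s_{p,q}$ if and only if the object belongs to the sum ($p\le2$) or the intersection ($p\ge2$) of $B^{s-1+1/p}_{p,q}$ and $B^{s-1/2}_{2,q}$. For isotropic models the axes are included. The gain in smoothness therefore lies between $1/2$ and $1-1/p$, and every intermediate value occurs.

Keywords: X-ray transform, random wavelet series, Besov space, exchangeability.

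2020 Mathematics Subject Classification: 44A12, 42C40, 60G17.

## 1 Introduction

An X-ray image records the integrals of an attenuation coefficient $f$ on $\mathbb R^n$ along parallel lines. If $P_\theta$ denotes integration in the direction $\theta$, the data are

$$\mu_\theta=P_\theta f+\text{noise}.\tag{1.1}$$

When few directions are available, Bayesian inversion supplies the missing information through a prior, often a wavelet-based Besov prior (Lassas, Saksman and Siltanen, 2009). To select the Besov space from the data, one must know what the smoothness of $P_\theta f$ says about that of $f$.

This question was studied in (Vänskä, Lassas and Siltanen, 2009). Their Theorem 4.1 states that

$$P_\theta f\in B^s_{p,p}\quad\Longrightarrow\quad f\in B^{s-1/2}_{p,p}\quad\text{almost surely}.\tag{1.2}$$

It requires $p<2$, rays parallel to a coordinate axis, and isotropic coefficients. Both object and image must follow either a stable model or a model with exponentially decaying moments. We know of no later sharpening of (1.2).

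The regularity of the series itself is better understood, see (Abramovich, Sapatinas and Silverman, 1998; Bochkina, 2013; Horst, Jahn and Voigtlaender, 2024). The deterministic estimates in (Natterer, 2001; Terzioglu, 2026) use norms taken over the whole set of directions. For positive random fractals, results holding almost surely for all projections are proved in (Rams and Simon, 2014; Shmerkin and Suomala, 2018), and multifractal spectra of projections are computed in (Barral and Feng, 2016).

We replace (1.2) by an equivalence. Assume that the coefficients are sign-symmetric, exchangeable within each scale and type, and of at most exponential growth, and that the wavelets are sufficiently regular. For fixed $s,p,q$, Theorem 4.3 gives almost surely

$$P_\theta f\in B^s_{p,q}\iff f\in\begin{cases}B^{s-1+1/p}_{p,q}+B^{s-1/2}_{2,q},&0<p\le2,\\[2pt] B^{s-1+1/p}_{p,q}\cap B^{s-1/2}_{2,q},&2\le p<\infty.\end{cases}\tag{1.3}$$

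The improvement has three parts.

(a) **Distributions.** The laws on different scales need not be related, and neither moments nor independence are needed. The equivalence includes the critical value of $s$.

(b) **Directions.** One null set serves for all directions other than the coordinate axes. Isotropy is needed only to include the axes. Integrals over planes of any dimension are treated as well.

(c) **Sharpness.** The gain can be any number between $1/2$ and $1-1/p$. We compute it for the threshold model, which was left out of (1.2).

For one prescribed direction we also extend (1.2) to coefficients that are not exchangeable, see Theorem 5.2.

Sums and intersections of $L^p$ and $L^2$ are familiar from moment inequalities for independent variables (Rosenthal, 1970; Johnson and Schechtman, 1989) and for random permutations (Kwapień and Schütt, 1985; Semenov, 1993). Combining large deviations with a net of directions is also a known method (Shmerkin and Suomala, 2018). The main difficulty here is that a few coefficients may carry the whole norm. Then there is no concentration, and one must still exclude cancellation between scales in exceptional directions.

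## 2 Wavelet notation

Fix integers $1\le d<n$ and put $m=n-d$. X-ray imaging is the case $d=1$. Fix $s\in\mathbb R$, $0<p<\infty$, $0<q\le\infty$ and $\kappa\ge0$. Put $\rho=\kappa+|s|+1$ and fix an integer $N\ge\rho+1+|s|+2m/p$. Positive constants $c,C$ do not depend on the scale or the coefficients.

Let $\psi^0$ and $\psi^1$ be a compactly supported orthonormal scaling function and wavelet of class $C^r$, where $\psi^1$ has $r$ vanishing moments. For a type $\ell\in\{0,1\}^n$ put $\psi^\ell(x)=\prod_i\psi^{\ell_i}(x_i)$. Let $\mathcal K_j\subset\{k\in\mathbb Z^n:|k|\le C2^j\}$ have at least $2^{jn}$ elements. One may take the indices of the wavelets meeting the unit cube. We study

$$f=\sum_{j\ge0}\sum_{\ell\ne0}f_j^\ell,\qquad f_j^\ell(x)=\sum_{k\in\mathcal K_j}v^\ell_{j,k}\,\psi^\ell(2^jx-k).\tag{2.1}$$

The coefficients in the orthonormal basis are $W^\ell_{j,k}=2^{-jn/2}v^\ell_{j,k}$. Finitely many scaling terms would not affect the results. We call the vector $v_j^\ell=(v^\ell_{j,k})_k$ a *block*, and assume

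$$\sup_{j,\ell,k}2^{-\kappa j}|v^\ell_{j,k}|<\infty.\tag{2.2}$$

For $f\in L^2$ this holds with $\kappa=n/2$.

Throughout, $r$ is sufficiently large in terms of $n,s,p,\kappa$. Precisely, $r\ge N+2m+1$, and the wavelet characterization (Triebel, 2008) is valid for the finitely many Besov spaces used below. For the series (2.1) it reads

$$f\in B^t_{u,q}(\mathbb R^n)\iff\big(2^{j(t-n/u)}\|v_j^\ell\|_u\big)_{j,\ell}\in l^q.\tag{2.3}$$

Since $r>\kappa$, the series converges to a compactly supported distribution.

A *direction* is an $m\times n$ matrix $\theta$ with orthonormal rows. Any set of directions has a $\delta$-net with at most $C\delta^{-mn}$ points, for $0<\delta\le1$. Define $P_\theta f$ on $\mathbb R^m$ by $\langle P_\theta f,\varphi\rangle=\langle f,\varphi\circ\theta\rangle$. This is integration over the $d$-planes parallel to $\ker\theta$. With $g^\ell_\theta=P_\theta\psi^\ell$,

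$$2^{jd}P_\theta f_j^\ell(y)=\sum_kv^\ell_{j,k}\,g^\ell_\theta(2^jy-\theta k).\tag{2.4}$$

The functions $g_\theta^\ell$ are supported in a fixed ball, and their moments of order less than $r$ vanish. Let $H$ be the Sobolev space $H^{N+m}(\mathbb R^m)$, which embeds in $C^N$. We have $\hat g^\ell_\theta(\xi)=\hat\psi^\ell(\theta^T\xi)$, and both $\hat\psi^\ell$ and its gradient are $O((1+|\xi|)^{-r})$. Hence

$$\|g^\ell_\theta\|_H\le C,\qquad\|g^\ell_\theta(\cdot-\theta k)-g^\ell_{\theta'}(\cdot-\theta'k)\|_H\le C(1+|k|)|\theta-\theta'|.\tag{2.5}$$

Moreover, $\hat g_\theta^\ell(\xi)=\prod_i\hat\psi^{\ell_i}(\xi\cdot\theta e_i)$ is a product of entire functions. It vanishes identically only if one factor does. So $g_\theta^\ell\ne0$ exactly when $\ell$ belongs to the nonempty set

$$\mathcal L(\theta)=\{\ell\ne0:\ \ell_i=0\text{ whenever }\theta e_i=0\}.\tag{2.6}$$

The *visible part* of $f$ is $f^\theta=\sum_j\sum_{\ell\in\mathcal L(\theta)}f_j^\ell$. We have $P_\theta f=P_\theta f^\theta$, and $f^\theta=f$ unless $\ker\theta$ contains a coordinate axis.

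A *layer of scale $j$* is a function $u(y)=\sum_{\nu\in\mathbb Z^m}u_\nu(2^jy)$, where $u_\nu\in C^N$ is supported in $|y-\nu|\le R$ and, if $j>0$, has vanishing moments of order less than $N$. Here $R$ is a large fixed constant. The *size* of this representation is $\|u\|_{(j)}=(\sum_\nu\|u_\nu\|_{C^N}^p)^{1/p}$. For $\eta\in C_c^\infty(\mathbb R^m)$ with vanishing moments of order less than $N$, write

$$\eta_ju(y)=\int u(2^{-j}x)\,\eta(x-y)\,dx,\qquad[Y]_p=\Big(\sum_{\nu\in\mathbb Z^m}\sup_{\nu+[0,1]^m}|Y|^p\Big)^{1/p}.$$

We need the following form of the standard estimates for atoms and local means (Triebel, 2008).

**Lemma 2.1.** *If $u$ is a layer of scale $j'$, then*

$$2^{j(s-m/p)}[\eta_ju]_p\le C\,2^{-(\rho+1)|j-j'|}\,2^{j'(s-m/p)}\|u\|_{(j')}.\tag{2.7}$$

*If $u_j$ are layers of scale $j$ and $\sum u_j$ converges in $\mathcal S'$, then*

$$\Big\|\sum u_j\Big\|_{B^s_{p,q}}\le C\big\|\big(2^{j(s-m/p)}\|u_j\|_{(j)}\big)_j\big\|_{l^q}.\tag{2.8}$$

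*For every $u\in B^s_{p,q}(\mathbb R^m)$,*

$$\big\|\big(2^{j(s-m/p)}[\eta_ju]_p\big)_j\big\|_{l^q}\le C\|u\|_{B^s_{p,q}}.\tag{2.9}$$

*Proof.* If $j'\le j$, Taylor's formula and the moments of $\eta$ bound the contribution of $u_\nu$ to $\eta_ju$ by $C2^{-(j-j')N}\|u_\nu\|_{C^N}$. Each contribution meets $O(2^{(j-j')m})$ unit cubes, and each cube meets $O(1)$ contributions.

If $j'>j$, the moments of $u_\nu$ give the bound $C2^{-(j'-j)(N+m)}\|u_\nu\|_{C^N}$. Each contribution meets $O(1)$ cubes. Each cube meets $O(2^{(j'-j)m})$ contributions, whose sum is at most their number times the largest one.

In both cases $[\eta_ju]_p\le C2^{-|j-j'|(N-m/p)}\|u\|_{(j')}$, which gives (2.7).

Only $\eta\in C_c^N$ was used, and no moments of $\eta$ are needed when $j=0$. Taking the wavelets and the scaling function of $\mathbb R^m$ as $\eta$ gives (2.8) for finite sums. The Fatou property of Besov spaces gives the general case. For (2.9), expand $u$ in wavelets and apply (2.7) to each scale. □

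## 3 The exchangeable model and Besov spaces

We say that the coefficients follow the *exchangeable model* if (2.2) holds almost surely and their joint law is invariant under changing the sign of any one coefficient and under permuting the entries of any one block. The model is *isotropic* if the law is also invariant under permuting the blocks of any one scale.

Subject to (2.2), this includes independent coefficients with arbitrary symmetric laws depending on $(j,\ell)$, and all mixtures of such models. It also includes a random signed rearrangement of any deterministic array.

Consider a block $v=v_j^\ell$. Put $M=\#\mathcal K_j$ and $T=2^{jm}$, so that $M/T\asymp2^{jd}$. Let $a_1\ge\dots\ge a_M$ be the moduli of the entries, and define

$$b^2=\frac1T\sum_{i>T}a_i^2,\qquad Z=Z_j^\ell=\Big(\sum_{i\le T}a_i^p+Tb^p\Big)^{1/p},\qquad z_j^\ell=2^{j(s-d-m/p)}Z_j^\ell.\tag{3.1}$$

One may think of $T$ as the number of detector pixels on scale $j$. The $T$ largest coefficients are counted individually, and the others through their energy. Define the following space on $\mathbb R^n$:

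$$\mathcal X=\begin{cases}B^{s-d+d/p}_{p,q}+B^{s-d/2}_{2,q},&p\le2,\\[2pt] B^{s-d+d/p}_{p,q}\cap B^{s-d/2}_{2,q},&p\ge2.\end{cases}\tag{3.2}$$

For $p<2$, the next lemma rests on the formula of (Holmstedt, 1970) for the $K$-functional.

**Lemma 3.1.** *We have $f\in\mathcal X$ if and only if $(z_j^\ell)_{j,\ell}\in l^q$.*

*Proof.* For $0<u\le2$ and $i>T$ we have $a_i\le T^{-1/u}\|v\|_u$. Writing $a_i^2=a_i^{2-u}a_i^u$ gives

$$b\le T^{-1/u}\|v\|_u.\tag{3.3}$$

Let $p\le2$ and $v=v'+v''$. The number $\sqrt T\,b$ is the $l^2$ distance from $v$ to the vectors with at most $T$ nonzero entries. Hence $b(v)\le b(v')+T^{-1/2}\|v''\|_2$. By (3.3) and Hölder's inequality,

$$Z\le C\big(\|v'\|_p+T^{1/p-1/2}\|v''\|_2\big).$$

The reverse inequality holds, up to a constant, when $v'$ consists of the $T$ largest entries.

For $p\ge2$, Hölder's inequality and $\sum_{i>T}a_i^p\le a_T^{p-2}Tb^2\le Z^p$ give

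$$Z\asymp\|v\|_p+T^{1/p-1/2}\|v\|_2.$$

In both cases, multiply by $2^{j(s-d-m/p)}$ and use the wavelet characterization. □

Applying independent uniform signed permutations to the blocks does not change the law of the model. We may therefore condition on the original array. **Until Section 5 the moduli $a_i$ are deterministic.** The coefficient of *rank* $i$ in a block is $\varepsilon_ia_i$ and has index $k_i$. Here $(k_i)$ is a uniform random enumeration of $\mathcal K_j$, the $\varepsilon_i$ are uniform signs, and all enumerations and signs are independent. Events involving all directions are obtained from Borel sets by projection and complementation. They are universally measurable, so Fubini's theorem removes the conditioning.

The *location* of a coefficient is $x=2^{-j}k_i$. The coefficient is *leading* if $i\le K:=\lfloor2^{j/4}\rfloor$. Comparing volumes gives

$$\#\{k\in\mathcal K_j:|\theta k-y|\le t\}\le Ct^mM/T,\qquad t\ge1.\tag{3.4}$$

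**Lemma 3.2.** *Fix $J\ge0$ and $R'\ge1$. Consider the leading coefficients on the scales $j'$ with $|j'-j|\le J$. Say that two of them collide if their locations satisfy $|\theta(x-x')|\le R'2^{-j}$. With probability at least $1-C_{J,R'}2^{-j}$, for every $\theta$ at most $4n+2$ of them take part in collisions.*

*Proof.* We may assume that $j$ is large. After increasing $R'$ by a constant, it suffices to consider a $2^{-j}$-net of directions.

If more than $4n+2$ coefficients take part in collisions, the collision graph contains a forest with $h=2n+2$ edges. There are $O(2^{jh/2})$ possible forests. Expose the locations in a given forest from the roots outwards. By (3.4), each edge is a collision with conditional probability $O(2^{-jm})$. The total probability is therefore

$$O\big(2^{jmn}\,2^{jh/2}\,2^{-jmh}\big)=O(2^{-j}).\qquad\square$$

## 4 Besov smoothness of the X-ray images

We first bound the image of one block from above. The inequalities (A.1)–(A.3) used in this section are stated in Appendix A.

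**Lemma 4.1.** *Let $\tilde f_j^\ell$ be $f_j^\ell$ without its leading terms. With probability at least $1-C2^{-j}$, for every $\theta$,*

$$\|2^{jd}P_\theta f_j^\ell\|_{(j)}\le CZ_j^\ell,\qquad\sup|2^{jd}P_\theta\tilde f_j^\ell|\le Cj\,2^{-j/(4p)}Z_j^\ell.\tag{4.1}$$

*Proof.* Assume that $Z>0$ and $j$ is large. Group the leading terms according to the unit cube containing $\theta k_i$. On the event of Lemma 3.2, each group has at most $4n+2$ members, for every $\theta$. These terms thus form a layer of size at most $CZ$.

For the other terms, first fix $\theta$. Consider the nonempty sets $E_\nu=\{k\in\mathcal K_j:\theta k\in\nu+[0,1)^m\}$. There are at most $CT$ of them, and $\#E_\nu\le CM/T$. Put

$$U_\nu=\Big\|\sum_{i>K,\ k_i\in E_\nu}\varepsilon_ia_i\,g_\theta^\ell(\cdot-\theta k_i)\Big\|_H,\qquad\sigma_\nu^2=\sum_{i>K,\ k_i\in E_\nu}a_i^2.$$

Let $\lambda=ZT^{-1/p}$ and $\Lambda=ZK^{-1/p}\ge\lambda$. Then $b\le\lambda$, $a_i\le\lambda$ for $i>T$, and $a_i\le\Lambda$ for $i>K$.

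The weights $w_i=\min(1,a_i^2/\lambda^2)$ have sum at most $2T$. Set $\omega_\nu=\sum_{k_i\in E_\nu}w_i$. By (A.1),

$$\mathbb Ee^{\omega_\nu}\le(1+4T/M)^{\#E_\nu}\le C.$$

Such a bound also holds conditionally on any one $k_i$, since the remaining entries are still uniformly permuted. As $a_i^2=w_i\max(\lambda^2,a_i^2)$,

$$\sigma_\nu^2\le\Lambda^2\omega_\nu,\qquad\sigma_\nu^p\le\omega_\nu^{p/2}\Big(\lambda^p+\sum_{i\le T}a_i^p1_{\{k_i\in E_\nu\}}\Big).$$

The second inequality gives $\sum_\nu\mathbb E\sigma_\nu^p\le CZ^p$. The first one, the exponential moment bound and (A.2) show that for every $D$ there is $C_D$ with

$$\mathbb P\big(\max_\nu U_\nu>C_Dj\Lambda\big)\le C2^{-Dj}.$$

Put $B=(C_Dj\Lambda)^p$ and $V_\nu=\min(U_\nu^p,B)$. Given the enumeration, the $V_\nu$ are independent. By (A.2) and the inequality $e^x\le1+2x$ on $[0,1]$, the conditional mean of $e^{V_\nu/B}$ is at most $1+C\sigma_\nu^p/B$. Apply (A.1) to the permuted numbers $a_i1_{\{i>K\}}$ to get

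$$\mathbb E\exp\Big(\sum_\nu V_\nu/B\Big)\le\prod_\nu\big(1+C\,\mathbb E\sigma_\nu^p/B\big)\le e^{C'Z^p/B}.$$

So $\sum V_\nu\le(C'+1)Z^p$, except with probability $e^{-Z^p/B}=\exp(-K/(C_Dj)^p)$. Altogether,

$$\sum_\nu U_\nu^p\le CZ^p\quad\text{and}\quad\max_\nu U_\nu\le C_Dj\Lambda$$

with probability $1-O(2^{-Dj})$.

Let $L=n+2+m/p$ and $D=Lmn+1$. With probability $1-O(2^{-j})$, these bounds hold on a $2^{-Lj}$-net of directions. For any other direction, keep the sets $E_\nu$ of the nearest net point. By (2.5), each $U_\nu$ changes by at most $CM2^{j-Lj}Z\le C\lambda$. Both bounds persist with larger constants, and (4.1) follows. □

For the lower bound, fix $\theta_0$, put $\mathcal L=\mathcal L(\theta_0)$, and fix $\ell_0\in\mathcal L$. The function $g^{\ell_0}_{\theta_0}$ is nonzero and compactly supported, so $\partial_1^Ng^{\ell_0}_{\theta_0}\ne0$. Choose $\eta=\partial_1^N\chi$, with $\chi\in C_c^\infty$, such that $\int g^{\ell_0}_{\theta_0}\eta=2$. By continuity there is $\delta>0$ such that

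$$G_\theta(y):=\int g_\theta^{\ell_0}(x)\eta(x-y)\,dx\ge1\qquad\text{for }|y|\le\delta,\ |\theta-\theta_0|\le\delta.\tag{4.2}$$

Constants may now depend on $\eta$ and $\delta$. Call $(j,\ell_0)$ *dominant* if $z_j^{\ell_0}>0$ and

$$z_{j'}^\ell\le2^{\rho|j-j'|}z_j^{\ell_0}\qquad\text{for all }j'\ge0,\ \ell\in\mathcal L.\tag{4.3}$$

This device is a variant of the frequency envelopes of (Tao, 2001). For an integer $J\ge0$ set

$$Y_{j,\theta}=2^{jd}\,\eta_jP_\theta\sum_{|j'-j|\le J}\ \sum_{\ell\in\mathcal L}f_{j'}^\ell.$$

The block $(j,\ell_0)$ contributes $\sum_i\varepsilon_ia_iG_\theta(y-\theta k_i)$ to $Y_{j,\theta}(y)$.

**Lemma 4.2.** *There is $c_0>0$, independent of $J$, with the following property. For every $J$ there is a neighbourhood $\mathcal U$ of $\theta_0$ such that the event*

$$\Omega_j=\big\{[Y_{j,\theta}]_p\ge c_0Z_j^{\ell_0}\ \text{ for all }\theta\in\mathcal U\big\}$$

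*has probability at least $1/2$ whenever $j$ is large and $(j,\ell_0)$ is dominant.*

*Proof.* The symbols $a_i,k_i,b,Z$ refer to the block $(j,\ell_0)$. By (4.3), every block occurring in $Y_{j,\theta}$ satisfies $Z_{j'}^\ell\le C_JZ$. We use the random locations if a few coefficients carry much of $Z$, and the random signs otherwise.

*Case 1:* $\sum_{i\le j^2}a_i^p\ge Z^p/2$.

A coefficient of modulus $a$ at location $x$ contributes to $Y_{j,\theta}$ a function bounded by $C_Ja$ and supported in $|y-2^j\theta x|\le R_J$. We may take $R_J\ge\sqrt m$. Define collisions with $R'=R_J$.

Let $Q$ be a large integer, to be chosen in terms of $J$. Coefficients of rank greater than $Q$ have modulus at most $C_JZQ^{-1/p}$. The number of coefficients of rank at most $Q$ in our blocks is bounded independently of $j$. For a given pair of them, (3.4) gives

$$\mathbb P(|\theta_0(x-x')|\le t)\le Ct^m$$

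for fixed $t>0$ and large $j$. Choose $t=t(Q,J)$ so that, with probability at least $3/4$, all these pairs satisfy $|\theta_0(x-x')|>t$. Locations are bounded, so then $|\theta(x-x')|>t/2$ on a neighbourhood $\mathcal U\subset\{|\theta-\theta_0|\le\delta\}$ that does not depend on $j$.

For large $j$, the following therefore hold together with probability at least $1/2$: the conclusions of Lemmas 3.2 and 4.1 for our blocks, and the absence of collisions between two coefficients of rank at most $Q$, for every $\theta\in\mathcal U$.

Work on this event and take $\theta\in\mathcal U$. Obtain $I$ from $\{1,\dots,j^2\}$ by removing the ranks $i>Q$ that take part in a collision. Then

$$\sum_{i\in I}a_i^p\ge Z^p/2-(4n+2)Z^p/Q.$$

No two members of $I$ collide, so the points $\theta k_i$, $i\in I$, lie in different unit cubes. Write

$$Y_{j,\theta}(\theta k_i)=\varepsilon_ia_iG_\theta(0)+\zeta_i+\zeta_i',$$

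where $\zeta_i$ comes from the other leading coefficients and $\zeta_i'$ from the non-leading ones.

If $\zeta_i\ne0$, then $i$ takes part in a collision. This happens for at most $4n+2$ members of $I$. Each of them has rank at most $Q$, so it collides only with coefficients of rank greater than $Q$, and with at most $4n+2$ of those. Hence $\sum_I|\zeta_i|^p\le C_JZ^p/Q$. By (4.1), $\sum_I|\zeta_i'|^p\le C_Jj^{2+p}2^{-j/4}Z^p$. It follows that

$$Z^p/2\le3^p[Y_{j,\theta}]_p^p+C_J\big(Q^{-1}+j^{2+p}2^{-j/4}\big)Z^p.$$

For $Q\ge8C_J$ and large $j$ we obtain $[Y_{j,\theta}]_p^p\ge3^{-p}Z^p/4$.

*Case 2:* $\sum_{i\le j^2}a_i^p<Z^p/2$.

Fix $\theta$ with $|\theta-\theta_0|\le\delta$, and condition on all blocks except $(j,\ell_0)$. Let $R_1>1$ exceed the diameter of a ball containing the supports of all $G_\theta$.

Cover $\mathbb R^m/R_1\mathbb Z^m$ by boundedly many balls of radius $\delta$. By the pigeonhole principle there is a lattice $y_\nu=y_0+R_1\nu$ such that the disjoint sets $\{k\in\mathcal K_j:|\theta k-y_\nu|\le\delta\}$ contain at least $cM$ points in total. At most $CT$ of these sets are nonempty, and each has at most $CM/T$ points. So at least $cT$ of them contain a subset $E_\nu$ with

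$$cM/T\le\#E_\nu\le M/(2T).$$

We use only these $\nu$. Put $\sigma_\nu^2=\sum_{k_i\in E_\nu}a_i^2$ and $B=Z^p/j^2$. We claim that

$$\mathbb E\min(B,\sigma_\nu^p)\ge cZ^p/T.\tag{4.4}$$

Let $S=\sum_{j^2<i\le T}a_i^p$, so that $S+Tb^p\ge Z^p/2$. Each term of $S$ is at most $B$. For a given $i\le T$, the probability that $k_i$ is the only one of $k_1,\dots,k_T$ in $E_\nu$ is at least

$$\frac{\#E_\nu}M\Big(1-T\frac{\#E_\nu}M\Big)\ge\frac cT.$$

These events are disjoint, so the left side of (4.4) is at least $cS/T$. If $b\le a_T$, then $Tb^p\le2S$ for large $j$, and (4.4) follows.

If $b>a_T$, consider $X=\sum_{i>T}a_i^21_{\{k_i\in E_\nu\}}$. The indicators are negatively correlated, so

$$\mathbb EX\ge cb^2,\qquad\mathbb EX^2\le(\mathbb EX)^2+b^2\,\mathbb EX.$$

The Paley–Zygmund inequality gives $\mathbb P(X\ge cb^2)\ge c$. Since $b^p\le B$, the left side of (4.4) is also at least $cb^p$. This proves (4.4).

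Given the enumeration, the values $Y_{j,\theta}(y_\nu)$ depend on disjoint sets of signs. By (4.2) and (A.3), each has modulus at least $\sigma_\nu/2$ with probability at least $3/32$. The conditional mean of $\exp(-|Y_{j,\theta}(y_\nu)|^p/B)$ is thus at most $1-c\min(1,\sigma_\nu^p/B)$. This is a decreasing function of the moduli in $E_\nu$. By (A.1) and (4.4),

$$\mathbb E\exp\big(-[Y_{j,\theta}]_p^p/B\big)\le e^{-c_1Z^p/B}=e^{-c_1j^2},$$

where $c_1$ does not depend on $J$. Hence

$$\mathbb P\big([Y_{j,\theta}]_p^p\le c_1Z^p/2\big)\le e^{-c_1j^2/2}.$$

Take a union bound over a $2^{-Lj}$-net of $\{|\theta-\theta_0|\le\delta\}$, again with $L=n+2+m/p$. The failure probability tends to zero. By (2.5),

$$[Y_{j,\theta}-Y_{j,\theta'}]_p\le C_J2^{j(n+1+m/p)}|\theta-\theta'|Z.$$

So the lower bound extends from the net to all these directions, with an error $o(Z)$. □

We can now prove the main result.

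**Theorem 4.3.** *Fix $1\le d<n$, $s\in\mathbb R$, $0<p<\infty$ and $0<q\le\infty$, and let the wavelets be as in Section 2. Assume that the coefficients follow the exchangeable model. Then almost surely, for every direction $\theta$,*

$$P_\theta f\in B^s_{p,q}(\mathbb R^{n-d})\iff f^\theta\in\mathcal X,\tag{4.5}$$

*where $\mathcal X$ is given by (3.2). Here $f^\theta=f$ if $\ker\theta$ contains no coordinate axis. If the model is isotropic, $f^\theta$ may be replaced by $f$ for every $\theta$.*

*Proof.* By the Borel–Cantelli lemma, almost surely there is $j_*$ such that (4.1) holds for all $j\ge j_*$, all $\ell$ and all $\theta$. Let $f_*$ be the part of $f$ on the scales $j\ge j_*$. Then $P_\theta(f-f_*)$ is a finite sum of layers of finite size, so it belongs to $B^s_{p,q}$. If $f^\theta\in\mathcal X$, then Lemma 3.1, (4.1) and (2.8) give $P_\theta f\in B^s_{p,q}$.

For the converse, fix $\theta_0$ with $f^{\theta_0}\notin\mathcal X$. By Lemma 3.1, this condition depends only on the deterministic moduli and on $\mathcal L=\mathcal L(\theta_0)$. The sequence $z_j=\max_{\ell\in\mathcal L}z_j^\ell$ is not in $l^q$.

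By (2.2), $z_j=O(2^{(\rho-1)j})$. So for each $j'$ with $z_{j'}>0$, the maximum of $2^{-\rho|j-j'|}z_j$ is attained at some $j$. This $j$ satisfies $z_{j'}\le2^{-\rho|j-j'|}z_j$. By the triangle inequality, it is dominant for any type attaining $z_j$. Summing a geometric series shows that $\|(z_j)\|_{l^q}$ is at most a constant times the corresponding norm over the dominant scales. Hence there is $\ell_0\in\mathcal L$ such that

$$(z_j)_{j\in\mathcal J}\notin l^q,\qquad\mathcal J=\{j:(j,\ell_0)\text{ is dominant}\}.$$

Choose $\eta$ as in (4.2). Let $\mathcal L(\theta)=\mathcal L$, $j\in\mathcal J$ and $j\ge j_*+J$. Apply (2.7), (4.1) and (4.3) to the scales with $|j'-j|>J$, and use the subadditivity of $[\,\cdot\,]_p^{\min(1,p)}$. This gives

$$2^{j(s-m/p)}\big[\eta_jP_\theta f_*-2^{-jd}Y_{j,\theta}\big]_p\le C2^{-J}z_j.$$

Neither $C$ nor $c_0$ depends on $J$. Fix $J$ sufficiently large and take $\mathcal U$ from Lemma 4.2. On $\Omega_j$ we then have

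$$2^{j(s-m/p)}[\eta_jP_\theta f_*]_p\ge cz_j\qquad\text{for all }\theta\in\mathcal U\text{ with }\mathcal L(\theta)=\mathcal L.$$

Restrict $\mathcal J$ to large $j$ in one residue class modulo $2J+1$, chosen so that $(z_j)$ is still not in $l^q$. The corresponding events $\Omega_j$ are independent and have probability at least $1/2$. By Lemma A.1, $(1_{\Omega_j}z_j)\notin l^q$ almost surely. By (2.9), almost surely $P_\theta f\notin B^s_{p,q}$ for all $\theta\in\mathcal U$ with $\mathcal L(\theta)=\mathcal L$.

Countably many such neighbourhoods cover $\{\theta:\mathcal L(\theta)=\mathcal L\}$, and there are finitely many sets $\mathcal L$. This proves (4.5).

In the isotropic case we may also permute the blocks on each scale, uniformly and independently. For fixed $\ell$, the events $\{z_j^\ell=\max_{\ell'}z_j^{\ell'}\}$ are then independent and have probability at least $2^{-n}$. By Lemma A.1, almost surely either all or none of the sequences $(z_j^\ell)_j$ belong to $l^q$. Since $\mathcal L(\theta)$ is nonempty, $f^\theta\in\mathcal X$ is equivalent to $f\in\mathcal X$. □

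## 5 Choosing the Besov prior

To compare object and image with the same indices $p,q$, put

$$\gamma_-=d\min\Big(\frac12,\,1-\frac1p\Big),\qquad\gamma_+=d\max\Big(\frac12,\,1-\frac1p\Big).$$

**Corollary 5.1.** *Under the assumptions of Theorem 4.3, almost surely, for every $\theta$,*

$$f^\theta\in B^{s-\gamma_-}_{p,q}\ \Longrightarrow\ P_\theta f\in B^s_{p,q}\ \Longrightarrow\ f^\theta\in B^{s-\gamma_+}_{p,q}.$$

*In the isotropic case $f^\theta$ may be replaced by $f$.*

*Proof.* By the proof of Lemma 3.1 and Hölder's inequality, $Z$ lies between $\|v\|_p$ and $2^{jd(1/2-1/p)}\|v\|_p$, up to constants. Now use (2.3), Lemma 3.1 and Theorem 4.3. □

For $d=1$ and $p=q<2$, this contains the stable case of (1.2). The moment model of (Vänskä et al., 2009) also permits laws that are asymmetric or vary with $k$. For one prescribed direction we can allow these features without moment conditions, after centring at medians.

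**Theorem 5.2.** *Let the parameters and wavelets be as in Section 2. Fix $\theta$ and assume (2.2) almost surely.*

*i) If the joint law of the coefficients is invariant under sign changes, then almost surely $P_\theta f\in B^s_{p,q}$ implies $f^\theta\in B^{s-\gamma_+}_{p,q}$.*

*ii) If the coefficients are independent and $\bar f$ is the series formed from their medians, then almost surely $P_\theta f\in B^s_{p,q}$ implies $(f-\bar f)^\theta\in B^{s-\gamma_+}_{p,q}$. If the laws and the chosen medians do not depend on $\ell$, the superscript $\theta$ may be dropped.*

*Proof.* i) Condition on all $|v^\ell_{j,k}|$. By the zero-one law for the signs, we may assume that $P_\theta f\in B^s_{p,q}$ almost surely. For $\ell\in\mathcal L(\theta)$, choose $\eta,\delta$ as in (4.2) with $\theta_0=\theta$ and $\ell_0=\ell$. Set

$$y_\nu=\frac{\delta\nu}{\sqrt m},\qquad\sigma_{j,\nu}^2=\sum_{|\theta k-y_\nu|\le\delta}|v^\ell_{j,k}|^2.$$

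By (A.3), $|2^{jd}\eta_jP_\theta f(y_\nu)|\ge\sigma_{j,\nu}/2$ with probability at least $3/32$. So (2.9) and Lemma A.1 give $(2^{j(s-d-m/p)}\|\sigma_{j,\cdot}\|_p)_j\in l^q$.

Every $k$ occurs in one of these sums, and each sum has at most $C2^{jd}$ terms. Hence

$$\|v_j^\ell\|_p\le C2^{jd\max(0,\,1/p-1/2)}\|\sigma_{j,\cdot}\|_p,$$

and the claim follows from (2.3).

ii) Again we may assume that $P_\theta f\in B^s_{p,q}$ almost surely. Apply i) to $f-f'$, where $f'$ is an independent copy. By Fubini's theorem, there is a deterministic series $f_0$ with $(f-f_0)^\theta\in B^{s-\gamma_+}_{p,q}$ almost surely.

Corresponding coefficients $v,\bar v,v_0$ of $f,\bar f,f_0$ satisfy

$$\mathbb P(|v-v_0|\ge|\bar v-v_0|)\ge1/2.$$

Lemma A.1 gives $(\bar f-f_0)^\theta\in B^{s-\gamma_+}_{p,q}$, and we subtract. For the last assertion, the sequence norms of the different types in $f-\bar f$ have the same law. □

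## 6 Examples

We apply Theorem 4.3 to the two explicit models in (Vänskä et al., 2009). Both have independent coefficients and are isotropic. In both, (2.2) holds for some $\kappa$ by the Borel–Cantelli lemma.

### 6.1 Threshold distribution model

Let

$$W^\ell_{j,k}\sim\tau_j\,\mathcal N(0,\sigma_j^2)+(1-\tau_j)\delta_0,\qquad\sigma_j\asymp2^{-\alpha j},\quad\tau_j\asymp2^{-\beta j},\quad0\le\beta<n.$$

Put $h_j=2^{jn/2}\sigma_j$ and $n_j=2^{j(n-\beta)}$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely for large $j$, the number of entries of a block with modulus at least $h_j$ is comparable to $n_j$. Likewise $\|v_j^\ell\|_u\asymp h_jn_j^{1/u}$ for $u=p$ and $u=2$. The first fact bounds $Z$ from below. The second bounds it from above, by the proof of Lemma 3.1. Thus

$$Z_j^\ell\asymp\begin{cases}h_jT^{1/p-1/2}n_j^{1/2},&\beta\le d,\\ h_jn_j^{1/p},&\beta\ge d.\end{cases}$$

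The object has the known critical smoothness $s_f=\alpha-n/2+\beta/p$. By Theorem 4.3, the critical smoothness of every image is

$$s_P=s_f+\frac d2+\min(\beta,d)\Big(\frac12-\frac1p\Big).\tag{6.1}$$

Membership at $s=s_P$ holds exactly when $q=\infty$.

As $\beta$ runs through $[0,d]$, the gain $s_P-s_f$ takes every value in $[\gamma_-,\gamma_+]$. So neither index in Corollary 5.1 can be improved. For X-rays and $p=3/2$, the value used in the experiments of (Vänskä et al., 2009), the gain is $1/2-\min(\beta,1)/6$.

For $\beta\le d$, formula (6.1) reduces to $s_P=\alpha+(\beta-m)/2$, which does not depend on $p$. Models in this range with the same $\alpha+\beta/2$ have images in the same spaces $B^s_{p,q}$, while $s_f$ ranges over $[s_P-\gamma_+,s_P-\gamma_-]$. Hence no rule based only on these memberships can determine $s_f$ in general when $p\ne2$.

### 6.2 Stable distribution model

Let $W^\ell_{j,k}$ be symmetric $\alpha_j$-stable with scale $c_j\asymp2^{-\gamma_1j}$. Assume either $\alpha_j\to\alpha=2$ or $\alpha_j\equiv\alpha<2$, and let $p<\alpha$. Put $h_j=2^{jn/2}c_j$. The following estimates hold almost surely for large $j$.

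For $p\le u<\alpha$, the $u$-th moments of $v^\ell_{j,k}/h_j$ are eventually bounded. Markov's inequality and the Borel–Cantelli lemma give $\|v_j^\ell\|_u^u\le j^2Mh_j^u$. Also, $Z\le CT^{1/p-1/u}\|v_j^\ell\|_u$ by (3.3) and Hölder's inequality.

In the other direction, a fixed proportion of the moduli exceed $ch_j$, so $b\ge ch_j2^{jd/2}$. If $\alpha<2$, the stable tail gives $a_T\ge ch_j2^{jd/\alpha}$. Letting $u\uparrow\alpha$, we find

$$\|v_j^\ell\|_p=h_jM^{1/p}2^{o(j)},\qquad Z_j^\ell=h_jT^{1/p}2^{jd/\alpha+o(j)}.$$

Therefore

$$s_f=\gamma_1-\frac n2,\qquad s_P=s_f+d\Big(1-\frac1\alpha\Big).$$

*Remark.* For $\alpha_j=2-C2^{-\gamma_2j}$, Theorem 3.2 of (Vänskä et al., 2009) has an additional term $\gamma_2/p$ in $s_f$. The moment estimate in its proof counts only the tail of the stable law. The central part converges to a Gaussian and does not decay, so that term should be omitted.

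## 7 Conclusions

For the exchangeable model, sufficiently regular wavelets and $p<\infty$, we have characterized the Besov smoothness of all projection images in terms of the object. For $p=2$, subtracting $1/2$ from the smoothness of an X-ray image gives exactly the smoothness of the visible part of the object. For $p<2$ this rule gives a lower bound, and for $p>2$ an upper bound. Its error is at most $|1/2-1/p|$, and sparse models attain this error.

The results concern noiseless images on all scales. The null set in Theorem 4.3 may depend on $(s,p,q)$, and the case $p=\infty$ is not treated.

## A On random permutations and random series

We use three classical inequalities.

Let $(X_k)$ be a uniform random permutation of finitely many real numbers. Such variables are negatively associated (Joag-Dev and Proschan, 1983). Consequently, if $\Phi_\nu\ge0$ are functions of disjoint sets of coordinates, all nondecreasing or all nonincreasing, then

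$$\mathbb E\prod_\nu\Phi_\nu\le\prod_\nu\mathbb E\Phi_\nu.\tag{A.1}$$

Let $\varepsilon_i$ be independent uniform signs, let $h_i$ be vectors in a Hilbert space, and put $\sigma^2=\sum\|h_i\|^2$. Then (Ledoux and Talagrand, 1991, Chapter 4)

$$\mathbb P\Big(\Big\|\sum\varepsilon_ih_i\Big\|>t\sigma\Big)\le2e^{-ct^2},\qquad\mathbb E\Big\|\sum\varepsilon_ih_i\Big\|^p\le C\sigma^p.\tag{A.2}$$

If the $h_i$ are real, then $\mathbb E(\sum\varepsilon_ih_i)^4\le3\sigma^4$. The Paley–Zygmund inequality and symmetry give, for every real $h$,

$$\mathbb P\Big(\Big|h+\sum\varepsilon_ih_i\Big|\ge\sigma/2\Big)\ge\frac3{32}.\tag{A.3}$$

**Lemma A.1.** *Let $\xi_{j,\nu}$ be random variables and $\sigma_{j,\nu}\ge0$ constants with $\mathbb P(|\xi_{j,\nu}|\ge\sigma_{j,\nu})\ge c>0$. If $\xi\in l^q(l^p)$ almost surely, then $\sigma\in l^q(l^p)$.*

*In particular, if $\Omega_j$ are independent events of probability at least $c$ and $(z_j)\notin l^q$, then $(1_{\Omega_j}z_j)\notin l^q$ almost surely.*

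*Proof.* Choose $t$ so that $E=\{\|\xi\|_{l^q(l^p)}\le t\}$ has probability at least $1-c/2$. With $u=\min(p,q)$,

$$\frac c2\,\sigma_{j,\nu}^u\le\mathbb E\big(1_E|\xi_{j,\nu}|^u\big).$$

Minkowski's inequality in $l^{q/u}(l^{p/u})$ gives $\frac c2\|\sigma\|_{l^q(l^p)}^u\le t^u$. The second assertion follows from the first and Kolmogorov's zero-one law. □

## References

Abramovich, F., Sapatinas, T. and Silverman, B. W. 1998. Wavelet thresholding via a Bayesian approach, *J. Roy. Statist. Soc. B* **60**: 725–749.

Barral, J. and Feng, D.-J. 2016. Projections of planar Mandelbrot measures, arXiv:1605.09083.

Bochkina, N. 2013. Besov regularity of functions with sparse random wavelet coefficients, arXiv:1310.3720.

Holmstedt, T. 1970. Interpolation of quasi-normed spaces, *Math. Scand.* **26**: 177–199.

Horst, A., Jahn, T. and Voigtlaender, F. 2024. Besov regularity of random wavelet series, arXiv:2411.18155.

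Joag-Dev, K. and Proschan, F. 1983. Negative association of random variables with applications, *Ann. Statist.* **11**: 286–295.

Johnson, W. B. and Schechtman, G. 1989. Sums of independent random variables in rearrangement invariant function spaces, *Ann. Probab.* **17**: 789–808.

Kwapień, S. and Schütt, C. 1985. Some combinatorial and probabilistic inequalities and their application to Banach space theory, *Studia Math.* **82**: 91–106.

Lassas, M., Saksman, E. and Siltanen, S. 2009. Discretization-invariant Bayesian inversion and Besov space priors, *Inverse Probl. Imaging* **3**: 87–122.

Ledoux, M. and Talagrand, M. 1991. *Probability in Banach Spaces*, Springer.

Natterer, F. 2001. *The Mathematics of Computerized Tomography*, SIAM.

Rams, M. and Simon, K. 2014. The dimension of projections of fractal percolations, *J. Stat. Phys.* **154**: 633–655.

Rosenthal, H. P. 1970. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, *Israel J. Math.* **8**: 273–303.

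Semenov, E. M. 1993. Random rearrangements in functional spaces, *Collect. Math.* **44**: 261–268.

Shmerkin, P. and Suomala, V. 2018. Spatially independent martingales, intersections, and applications, *Mem. Amer. Math. Soc.* **251**.

Tao, T. 2001. Global regularity of wave maps I. Small critical Sobolev norm in high dimension, *Internat. Math. Res. Notices* **2001**(6): 299–328.

Terzioglu, F. 2026. Mapping estimates for the $k$-plane transform in Sobolev, Besov, and Triebel–Lizorkin spaces, arXiv:2604.15458.

Triebel, H. 2008. *Function Spaces and Wavelets on Domains*, European Mathematical Society.

Vänskä, S., Lassas, M. and Siltanen, S. 2009. Statistical X-ray tomography using empirical Besov priors, *Int. J. Tomogr. Stat.* **11**: 3–32.
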